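# Weak-to-Strong Generalization at the Optimal Rate: Rényi Loss vs. Reverse KL

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on a weak model's predictions can outperform its teacher. For convex student classes, Yao et al. (2025a) show that reverse KL training gains at least the student–teacher misfit, up to a remainder of order $\sqrt{\varepsilon}+\sqrt{\mathcal C/n}$. Here $\varepsilon$ is the approximation error, $\mathcal C$ the complexity of the class, and $n$ the sample size. We remove the convexity assumption and, at the price of any fixed fraction $\eta$ of the misfit, both square roots. With probability $1-\delta$, a mixture of heads gains $1-\eta$ times its misfit, up to a remainder of order $\frac{\log(1/\gamma)}{\eta}\big(\varepsilon+\frac{\mathcal C+\log(1/\delta)}{n}\big)$, where $\gamma$ is the smallest predicted probability and $\mathcal C$ is a description length. A lower bound for all learners matches this remainder up to a universal constant. Our method replaces reverse KL by a Rényi loss, for which we also prove a misfit inequality with no boundedness assumption. The reverse KL minimizer provably cannot attain our bound, even on a convex class.

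## 1 Introduction

Capable models are often trained under supervision that is less reliable than they are. Weak-to-Strong Generalization (W2SG) (Burns et al., 2023) studies this situation by fine-tuning a strong pre-trained model on labels from a weaker one. The student often ends up more accurate than the teacher.

One explanation is the *misfit inequality*: the student's error is at most the teacher's error minus their disagreement. Charikar et al. (2024) proved it for squared loss. Mulgund and Pabbaraju (2025) and Yao et al. (2025a) proved it for classification with reverse KL. The exact inequality needs a convex class, a realizable target and unlimited data. Without the last two, the bound of Yao et al. (2025a) certifies a gain only once the misfit exceeds the order $\sqrt{\varepsilon}+\sqrt{\mathcal C/n}$. Convexity already fails for a linear layer followed by softmax. We therefore ask: *for an arbitrary student class, how much disagreement is needed to guarantee that the student beats its teacher?*

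The answer is of order $\varepsilon+\mathcal C/n$, times a logarithm of the smallest predicted probability. Our student repeatedly moves toward a geometric mixture of its own prediction and the teacher's. In KL divergence from any ground truth, this mixture improves on the current prediction by an amount exactly proportional to the violation of a Rényi misfit inequality. A multiplicative update can make only a bounded amount of such progress, so the average violation is small.

We first use this idea to prove a Rényi misfit inequality that is linear in $\varepsilon$, at the population level (Theorem 1) and for finite samples and arbitrary classes (Theorem 2). Our main result is the high-probability bound for the KL misfit (Theorem 3). We then show that its remainder is optimal (Theorem 4). Finally, we apply it to linear heads and show where the reverse KL minimizer fails. We also improve the remainder of Mulgund and Pabbaraju (2025) for mixtures of $m$ heads from $O(1/\sqrt m)$ to $O(1/m)$.

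## 2 Related Work

**Weak-to-Strong Generalization.** W2SG has been analyzed through expansion properties of the data (Lang et al., 2024), benign overfitting (Wu and Sahai, 2025) and random features (Medvedev et al., 2025; Wu et al., 2026). We follow the misfit approach, which needs no model of the teacher's errors (Charikar et al., 2024; Mulgund and Pabbaraju, 2025; Yao et al., 2025a). Xu et al. (2026) remove convexity from this approach, but their remainder depends on the trained student and has no general rate. Yao et al. (2025b) study $f$-divergence losses and find the Hellinger loss empirically robust to noise. To our knowledge, no earlier misfit inequality for general classes has a remainder linear in $\varepsilon$ and $1/n$, or a matching lower bound. Appendix A gives a closer comparison.

**Rényi Divergence and Multiplicative Updates.** Rényi projections are studied by van Erven and Harremoës (2014). Our first update is Jeffrey conditioning (Jeffrey, 1965) on a geometric mixture. For a single fixed input it is a case of the power descent of Daudel et al. (2021), and Cover (1984) analyzes a related iteration with a relative-entropy potential. Targets that interpolate between student and teacher also appear in distillation (Shing et al., 2025). Averaging successive mixtures goes back to Barron (1987); see also Yang and Barron (1999). Trading a fraction of a loss for a fast rate is the idea behind optimistic rates (Srebro et al., 2010). We use these tools to compare the student with a ground truth from which it receives no labels.

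## 3 Preliminaries

### 3.1 Classification

A *model* is a measurable map from $\mathcal X$ to probability vectors in $\mathbb R^k$ with positive entries. It has *floor* $\gamma$ if every entry is always at least $\gamma$. Throughout,
$$\Lambda=2+\log(1/\gamma).$$
Operations on vectors are entrywise, and $\mathbb E_x$ denotes expectation over the data distribution $\mathcal P$.

**Definition 1 (KL and Rényi losses).** For $\lambda\in(0,1]$, let $\mathrm D_{1-\lambda}(q\|w)=-\frac1\lambda\log\sum_i q_i^{1-\lambda}w_i^{\lambda}$. For models $g,h$, put
$$\mathrm{KL}(g,h)=\mathbb E_x\,\mathrm D_{\rm KL}(g(x)\|h(x)),\qquad \mathrm{RD}_\lambda(g,h)=\mathbb E_x\,\mathrm D_{1-\lambda}(g(x)\|h(x)).$$

The Rényi divergence is nonnegative by Hölder's inequality. It is convex in $q$ because the sum is concave in $q$. It tends to $\mathrm D_{\rm KL}(q\|w)$ as $\lambda\downarrow0$, and it vanishes at $\lambda=1$.

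### 3.2 Weak-to-Strong Generalization

Let $F^\star$ be the ground truth, $F_w$ the teacher, and $V_s=\{f\circ h_s:f\in\mathcal F_s\}$ the class of heads on a fixed strong representation $h_s$. The approximation error is
$$\varepsilon=\inf_{G\in V_s}\mathrm{KL}(F^\star,G).$$
The learner sees $(x_t,F_w(x_t))$ for i.i.d. $x_1,\dots,x_n\sim\mathcal P$. For $\eta\in[0,1]$, the *defect* of a student $F$ is
$$\Delta_\eta(F^\star,F)=\mathrm{KL}(F^\star,F)-\mathrm{KL}(F^\star,F_w)+(1-\eta)\,\mathrm{KL}(F,F_w).$$
The exact misfit inequality is $\Delta_0\le0$.

For convex $V_s$ and the empirical reverse KL minimizer $\hat F$, Theorem 3 of Yao et al. (2025a) states that, with probability at least $1-\delta$,
$$\Delta_0(F^\star,\hat F)\le O(\sqrt\varepsilon)+O\Big(\sqrt{\mathcal C_{\mathcal F_s}/n}\Big)+O\Big(\sqrt{\log(1/\delta)/n}\Big).\tag{1}$$
Their proof uses a floor $\gamma$ and carries factors of $1/\gamma$. Their statement leaves the complexity $\mathcal C_{\mathcal F_s}$ abstract.

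Our students are mixtures. Fix a jointly measurable family of heads $(G_\theta)$ on $h_s$, usually $V_s$ itself, and a prior $\pi$ on $\theta$. For a distribution $\rho$, write $F_\rho=\int G_\theta\,\rho(d\theta)$.

**Definition 2 (Complexity).** The heads and prior have complexity $\mathcal C$ for $V_s$ if every $G\in V_s$ admits a $\rho$ with $\mathrm D_{\rm KL}(\rho\|\pi)\le\mathcal C$ and $F_\rho\ge e^{-1/n}G$.

For $M$ heads and the uniform prior, $\mathcal C=\log M$. Section 5.1 treats other classes.

## 4 Theoretical Analysis: Justifying the Rényi Loss in W2SG

Section 4.1 shows that *the Rényi misfit inequality needs no boundedness and degrades linearly with the approximation error*. Section 4.2 returns to the KL misfit and shows that *the resulting remainder is the best possible*.

### 4.1 Generalization Analysis of the Rényi Loss

For a student prediction $q$ and a teacher prediction $w$, define
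$$r(q,w)=\frac{(w/q)^\lambda}{\sum_i q_i^{1-\lambda}w_i^\lambda}.$$
The vector $q\cdot r(q,w)$ is their normalized geometric mixture, so $\langle q,r(q,w)\rangle=1$.

**Lemma 1 (Proved in Appendix B.1).** *For positive probability vectors $p,q,w,g$ and $r=r(q,w)$,*
$$\lambda\big[\mathrm D_{\rm KL}(p\|q)-\mathrm D_{\rm KL}(p\|w)+\mathrm D_{1-\lambda}(q\|w)\big]=\langle p,\log r\rangle\le \mathrm D_{\rm KL}(p\|g)+\log\langle g,r\rangle .$$

On the right, the unknown truth $p$ enters only through its divergence from a head $g$. The learner can compute the other term, and its task is to keep that term small for every head.

**Population bound.** On a convex class, minimizing the Rényi loss accomplishes this.

**Theorem 1 (Proved in Appendix B.2).** *Let $V_s$ be convex and $\lambda\in(0,1)$. Suppose $F_{sw}$ minimizes $\mathrm{RD}_\lambda(\cdot,F_w)$ over $V_s$, with finite value. Then for every $F^\star$,*
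$$\mathrm{KL}(F^\star,F_{sw})\le \mathrm{KL}(F^\star,F_w)-\mathrm{RD}_\lambda(F_{sw},F_w)+\frac{\varepsilon}{\lambda}.$$

**Remark.** The constant $1/\lambda$ is exact. By Lemma 1, equality holds when $V_s=\{F\}$ and $F^\star=F\cdot r(F,F_w)$.

**Finite samples and arbitrary classes.** Start from $\pi_1=\pi$. At step $t$, set
$$F_t=F_{\pi_t},\qquad r_t(x)=r(F_t(x),F_w(x)),\qquad a_t(\theta,x)=\langle G_\theta(x),r_t(x)\rangle.$$
Since $\int a_t(\theta,x)\,\pi_t(d\theta)=1$, the update
$$\pi_{t+1}(d\theta)=a_t(\theta,x_t)\,\pi_t(d\theta)\tag{2}$$
gives a probability distribution. The student is $\hat F_{sw}=\frac1n\sum_{t=1}^nF_t$.

**Theorem 2 (Proved in Appendix B.3).** *Run (2) with $\lambda\in(0,1]$. For every $F_w$, $F^\star$ and $\rho$,*
$$\mathbb E\big[\mathrm{KL}(F^\star,\hat F_{sw})+\mathrm{RD}_\lambda(\hat F_{sw},F_w)\big]\le \mathrm{KL}(F^\star,F_w)+\frac1\lambda\Big(\mathbb E_{\theta\sim\rho}\mathrm{KL}(F^\star,G_\theta)+\frac{\mathrm D_{\rm KL}(\rho\|\pi)}{n}\Big).$$
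*If $F^\star=F_\rho$, the first term in the parentheses can be dropped.*

For $M$ arbitrary heads, the remainder is $(\varepsilon+\frac{\log M}{n})/\lambda$. It involves no floor and does not depend on the number of classes. Taking $\lambda=1$ gives a student whose expected error exceeds the teacher's by at most $\varepsilon+\frac{\log M}n$, whatever the teacher is.

### 4.2 Optimal Bounds for the KL Misfit

**Upper bound.** To obtain a high-probability bound, we replace the multiplier $a$ by $1/(2-a)$:
$$\pi_{t+1}(d\theta)\propto\frac{\pi_t(d\theta)}{2-a_t(\theta,x_t)}.\tag{3}$$
The two multipliers agree to first order at $a=1$. The reciprocal of the new one is linear in the head, which yields a supermartingale. The student is again $\hat F_{sw}=\frac1n\sum_{t=1}^nF_t$.

**Theorem 3 (Main result, proved in Appendix B.4).** *Suppose $F_w$ and all heads $G_\theta$ have floor $\gamma$. Fix $\eta\in(0,1]$ and run (3) with $\lambda=\eta/(8\Lambda)$. With probability at least $1-\delta$, simultaneously for all $F^\star$ and $\rho$,*
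$$\Delta_\eta(F^\star,\hat F_{sw})\le\frac{8\Lambda}{\eta}\Big(\mathrm{KL}(F^\star,F_\rho)+\frac{2\mathrm D_{\rm KL}(\rho\|\pi)+\log(1/\delta)}{n}\Big).$$
*In particular, suppose the complexity for $V_s$ is $\mathcal C$, and put $\tau=(2\mathcal C+1+\log(1/\delta))/n$. Then*
$$\mathrm{KL}(F^\star,\hat F_{sw})\le \mathrm{KL}(F^\star,F_w)-(1-\eta)\,\mathrm{KL}(\hat F_{sw},F_w)+\frac{8\Lambda}{\eta}(\varepsilon+\tau).\tag{4}$$

**Remark.** The floor on the heads can always be arranged. Mixing each head with the uniform prediction, with weight $1/(n+1)$ on the latter, gives floor $1/(k(n+1))$. It increases $\mathrm{KL}(F^\star,F_\rho)$ by at most $1/n$.

The class need not be convex, and the learner need not know $\varepsilon$. With $\eta=1/2$, the student beats the teacher whenever its misfit exceeds $32\Lambda(\varepsilon+\tau)$. For fixed $\gamma$, this threshold is of the order of the square of the one in (1). In the realizable case, a remainder of $\alpha$ needs $O(1/\alpha)$ samples, compared with $O(1/\alpha^2)$ in (1).

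Letting $\eta$ shrink recovers the form (1), now without convexity and with logarithmic dependence on $\gamma$.

**Corollary 1 (Proved in Appendix B.4).** *In Theorem 3, suppose $\tau\le1$ and take $\eta=\sqrt\tau$. With probability at least $1-\delta$, for all $F^\star$,*
$$\mathrm{KL}(F^\star,\hat F_{sw})\le \mathrm{KL}(F^\star,F_w)-\mathrm{KL}(\hat F_{sw},F_w)+\Lambda\big(\sqrt{2\varepsilon}+9\sqrt\tau\big).$$

**Matching lower bound.** A *learner* may be randomized and may output any model of the form $f\circ h_s$, whether or not $f\in\mathcal F_s$. Some restriction on the output is necessary, because $F_w$ itself has zero defect.

**Theorem 4 (Proved in Appendix B.5).** *Let $k=2$, $\gamma\le1/10$ and $\eta\in(0,1/8]$. All the instances below have floor $\gamma$.*

*(a) For each $\varepsilon_0\in(0,4\eta^2]$, there is an instance with one head and $\varepsilon\le\varepsilon_0$ on which every $F=f\circ h_s$ satisfies*
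$$\Delta_\eta(F^\star,F)\ge\frac{\Lambda\varepsilon_0}{16\eta}.$$

*(b) Let $\delta\le1/4$, let $M\ge256n^2$ be even, and suppose $n\ge\max\{\eta^{-2},\Lambda/\eta\}\log(M/\delta)$. There is a class of $M$ heads such that, for every learner, some instance with $\varepsilon=0$ gives*
$$\Delta_\eta(F^\star,\hat F)\ge\frac{\Lambda\log(M/\delta)}{2048\,\eta\, n}$$
*with probability greater than $\delta$.*

In this range, (4) is optimal jointly in $\gamma,\eta,\varepsilon,M,\delta$ and $n$, up to a universal constant.

Corollary 1 is optimal too, since $\Delta_0\ge\Delta_\eta$. In (a), take $\eta=\sqrt{\varepsilon_0}/2$ with $\varepsilon_0\le1/16$. In (b), take $\eta=\sqrt{\log(M/\delta)/n}$ with $n\ge\max\{64,\Lambda^2\}\log(M/\delta)$. Thus the square roots cannot be removed while the misfit keeps coefficient exactly one.

## 5 Validation on Concrete Classes

### 5.1 Complexity of Common Classes

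**Proposition 1 (Proved in Appendix B.6).** *The following complexities are attainable.*

1. *For any subset of the convex hull of $M$ heads, $\mathcal C=\log M$.*
2. *For a compact convex $V_s$ of affine dimension $d$, $\mathcal C=d\log(n+1)$ with heads in $V_s$. If $V_s$ has floor $\gamma$, then $\mathcal C=d\log(1+2/\gamma)$ is attainable with heads of floor $\gamma/2$.*
3. *For the heads $\mathrm{softmax}(\Theta h_s)$, where $\Theta\in\mathbb R^{k\times d}$ has rows of norm at most $A$ and $\|h_s\|_2\le R$, $\mathcal C=kd\log(1+4nAR)$.*
4. *For the binary heads $\mathrm{Sigmoid}(\langle\theta,h_s\rangle)$ with $\|\theta\|_2\le A$ and $\|h_s\|_2\le R$, $\mathcal C=A^2R^2$ in every dimension, using probit heads.*

Theorem 3 therefore covers linear heads on a frozen representation. For binary reward models, its bound does not depend on the width of the representation.

### 5.2 Comparison with the Reverse KL Minimizer

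The next result explains why we change the estimator.

**Proposition 2 (Proved in Appendix B.7).** *Let $F^r$ minimize $\mathrm{KL}(\cdot,F_w)$ over $V_s$.*

*(a) For one-dimensional sigmoid heads, there are instances with $\varepsilon=0$ and $\mathrm{KL}(F^\star,F_w)\le1/8$ on which $\mathrm{KL}(F^\star,F^r)$ is arbitrarily large.*

*(b) For $\varepsilon_0\le1/2$ and $\gamma\le1/16$, there is an instance with a single input, a convex class and $\varepsilon\le\varepsilon_0$, whose teacher and heads have floor $\gamma$, on which*
$$\mathrm{KL}(F^\star,F^r)-\mathrm{KL}(F^\star,F_w)\ge\frac{\sqrt{\varepsilon_0}}4\log\frac1{2\gamma}-(2\gamma)^{1/3}.$$

Mulgund and Pabbaraju (2025) note that sigmoid heads are not a convex class. Part (a) shows that the misfit inequality itself fails for them.

In part (b), the empirical and population minimizers coincide. Taking $\varepsilon_0$ small, then $\gamma$ small and $n$ large, shows that they violate (4) with any universal constant in place of 8. On the same instances, the student of Theorem 1 with $\lambda=1/2$ is worse than the teacher by at most $2\varepsilon_0$.

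With a realizable target and unlimited data, mixing a few heads repairs the failure in (a). Let $\mathrm{co}^mV_s$ denote the set of convex combinations of $m$ heads.

**Proposition 3 (Proved in Appendix B.8).** *Suppose $\kappa=\mathbb E_x\sup_{G\in V_s}\max_i1/[G(x)]_i$ is finite and $\mathrm{KL}(G,F_w)<\infty$ on $V_s$. Let $m\ge2$, and let $F$ minimize $\mathrm{KL}(\cdot,F_w)$ over $\mathrm{co}^mV_s$ to within $\zeta$. Then for every $F^\star\in V_s$,*
$$\Delta_0(F^\star,F)\le 10\kappa/m+2m\zeta .$$

For $\zeta\le\kappa/m^2$ the bound is $12\kappa/m$. Theorem 4.3 of Mulgund and Pabbaraju (2025) gives $O(1/\sqrt m)$ for the same estimator. In their binary setting, $\kappa<\infty$ is exactly their regularity condition.

## 6 Conclusion

A mixture student trained toward a geometric mixture of itself and its teacher converts almost all of their disagreement into a gain. The remainder is linear in the approximation error and in $1/n$, requires no convexity, and is optimal up to a universal constant. The square roots in earlier bounds are the cost of claiming the entire misfit.

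## Limitations

Our results are theoretical and concern KL error rather than accuracy. The updates cost $O(Mk)$ operations per sample for $M$ heads, once the heads are evaluated. For continuous families they require integration, and we make no efficiency claim there. Definition 2 measures complexity by prior mass, so we do not obtain the fast rate from a Rademacher bound alone. The sampling lower bound is a worst-case statement over large finite classes, and particular classes may allow smaller remainders.

# Appendix

## A Discussion of the Closest Work

The exact inequalities of Yao et al. (2025a) and Mulgund and Pabbaraju (2025) express the first-order optimality of a KL projection. Yao et al. (2025a) pass to a non-realizable target through Pinsker's inequality, which produces $\sqrt\varepsilon$. The optimality condition for the Rényi loss controls an exponential moment of $\log(F_w/F)$. This permits the change of measure in Lemma 1, whose cost is linear in $\varepsilon$.

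In Xu et al. (2026), the remainder is the student's root-mean-square error multiplied by its distance from a posterior-mean teacher. Their inequality applies to any student, and they show that the remainder vanishes in a ridge regression limit. Our bounds concern specific students and give a rate for every teacher and data distribution.

Liu et al. (2026) use exponential weights for reverse KL distillation. They obtain optimal bounds of the form $O(B[L^\star+\log(M/\delta)/n])$, where $B$ is a moment or log-likelihood-ratio bound and $L^\star$ is the best attainable misfit. The form resembles (4), but the bounded quantity is the student's divergence from the *teacher*. It does not compare the two models against a ground truth.

## B Main Proof

We use the Donsker–Varadhan inequality: for bounded measurable $u$,
$$\mathbb E_\rho u\le\mathrm D_{\rm KL}(\rho\|\pi)+\log\mathbb E_\pi e^u.\tag{5}$$
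We also use $\mathrm D_{\rm KL}(p\|q)\le\sum_i(p_i-q_i)^2/q_i$.

Write $\omega_t=d\pi_t/d\pi$. For a fixed sample, $\log\omega_{n+1}$ is bounded under either update, and $\mathbb E_\pi\omega_{n+1}=1$. So (5) gives
$$\mathbb E_\rho\log\omega_{n+1}\le\mathrm D_{\rm KL}(\rho\|\pi).\tag{6}$$

### B.1 Proof of Lemma 1

By definition, $\log r=\lambda\log(w/q)+\lambda\mathrm D_{1-\lambda}(q\|w)$. Taking the inner product with $p$ gives the identity. Jensen's inequality gives $\langle p,\log(gr/p)\rangle\le\log\langle g,r\rangle$, which is the stated inequality. ∎

### B.2 Proof of Theorem 1

Write $F=F_{sw}$ and $r(x)=r(F(x),F_w(x))$, and fix $G\in V_s$. The function
$$d_x(t)=\mathrm D_{1-\lambda}\big((1-t)F(x)+tG(x)\,\|\,F_w(x)\big)$$
is convex, and $d_x(1/2)\le d_x(0)+\frac{1-\lambda}\lambda\log2$. Hence, for $0<t\le1/2$, the quotients $(d_x(t)-d_x(0))/t$ are bounded above by a constant. As $t\downarrow0$ they decrease to
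$$d_x'(0)=\tfrac{1-\lambda}{\lambda}\big(1-\langle G(x),r(x)\rangle\big).$$
Each quotient has nonnegative expectation, since $F$ is optimal and $V_s$ is convex. Monotone convergence yields $\mathbb E_x\langle G(x),r(x)\rangle\le1$.

Apply Lemma 1 with $(p,q,w,g)=(F^\star,F,F_w,G)(x)$, use $\log u\le u-1$, and take expectations:
$$\lambda\,\mathrm{KL}(F^\star,F)+\lambda\,\mathrm{RD}_\lambda(F,F_w)\le\lambda\,\mathrm{KL}(F^\star,F_w)+\mathrm{KL}(F^\star,G).$$
The infimum over $G$ gives the result. ∎

### B.3 Proof of Theorem 2

Put $e_t=\mathbb E_\rho\,\mathrm D_{\rm KL}(F^\star(x_t)\|G_\theta(x_t))$. Lemma 1 with $g=G_\theta(x_t)$, integrated over $\rho$, gives
$$\langle F^\star(x_t),\log r_t(x_t)\rangle\le e_t+\mathbb E_\rho\log a_t(\theta,x_t).\tag{7}$$
If $F^\star=F_\rho$, use $p=g=G_\theta(x_t)$ instead. Integrating over $\rho$ then gives (7) with $e_t=0$.

Under (2), $\omega_{n+1}(\theta)=\prod_{t\le n}a_t(\theta,x_t)$. Sum (7) over $t$, and apply (6) and the identity in Lemma 1. With all models evaluated at $x_t$ in the $t$-th term,
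$$\sum_{t}\big[\mathrm D_{\rm KL}(F^\star\|F_t)+\mathrm D_{1-\lambda}(F_t\|F_w)\big]\le\sum_t\mathrm D_{\rm KL}(F^\star\|F_w)+\frac1\lambda\Big(\sum_te_t+\mathrm D_{\rm KL}(\rho\|\pi)\Big).$$
Every term is nonnegative, and $F_t$ is independent of $x_t$. Taking expectations therefore turns each term into its expected population version. Divide by $n$ and use the convexity of $F\mapsto\mathrm{KL}(F^\star,F)+\mathrm{RD}_\lambda(F,F_w)$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

**Proof sketch.** The normalizer in (3) exceeds one by at most $3\lambda^2\Lambda$ times the misfit. The reciprocal weights then form a supermartingale that controls $\mathbb E_xa_t(\theta,x)$. Lemma 1 converts this control into a bound on the defect.

We first record a comparison of divergences of a standard type.

**Lemma 2.** *Let $q,w$ be positive probability vectors with $w\ge\gamma$, and let $K=\mathrm D_{\rm KL}(q\|w)$.*

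*(i) $\mathrm D_{1-\lambda}(q\|w)\ge(1-\lambda\Lambda/2)K$.*

*(ii) If also $q\ge\gamma$ and $\lambda\Lambda\le1/8$, then $r=r(q,w)$ satisfies $r\le e^{1/4}$ and $\langle q,(r-1)^2\rangle\le2\lambda^2\Lambda K$.*

*Proof.* Let $z=\log(w/q)$, $Z=\langle q,e^{\lambda z}\rangle$ and $\psi(v)=e^v-1-v$. Then $z\ge-\log(1/\gamma)$ and $K=-\langle q,z\rangle=\langle q,\psi(z)\rangle$.

For $v\ge0$ we have $\psi(v)\ge v^2/2$ and $\psi(-v)\ge v^2/(2+v)$. The second bound is equivalent to $(2+v)e^{-v}-2+v\ge0$. This expression vanishes at $0$ and has derivative $1-(1+v)e^{-v}\ge0$. Consequently
$$z^2\le\Lambda\psi(z),\qquad\langle q,z^2\rangle\le\Lambda K.$$

(i) If $z_i\ge0$, the power series gives $\psi(\lambda z_i)\le\lambda^2\psi(z_i)$. If $z_i<0$, then $\psi(\lambda z_i)\le\lambda^2z_i^2/2$. In both cases $\psi(\lambda z_i)\le\lambda^2\Lambda\psi(z_i)/2$. Thus $Z\le1-\lambda K+\lambda^2\Lambda K/2$, and the claim follows from $-\log Z\ge1-Z$.

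(ii) Now $|\lambda z|\le1/8$, so $Z\ge e^{-1/8}$ and $r\le e^{1/4}$. Since $Z$ is the mean of $e^{\lambda z}$ under $q$,
$$\langle q,(r-1)^2\rangle\le Z^{-2}\langle q,(e^{\lambda z}-1)^2\rangle\le e^{1/2}\lambda^2\langle q,z^2\rangle\le2\lambda^2\Lambda K.\qquad∎$$

*Proof of Theorem 3.* Every $F_t$ has floor $\gamma$, and $\lambda\Lambda\le1/8$. Hence $0<a_t\le e^{1/4}<4/3$, and (3) is well defined.

**The normalizer.** Let $N_t(x)=\int(2-a_t(\theta,x))^{-1}\pi_t(d\theta)$ and $K_t(x)=\mathrm D_{\rm KL}(F_t(x)\|F_w(x))$. We use
$$\frac1{2-a}=a+\frac{(a-1)^2}{2-a},\qquad (a_t(\theta,x)-1)^2\le\langle G_\theta(x),(r_t(x)-1)^2\rangle,$$
the second by Jensen's inequality. Since $a_t$ has mean one under $\pi_t$, Lemma 2(ii) gives
$$0\le N_t(x)-1\le\tfrac32\langle F_t(x),(r_t(x)-1)^2\rangle\le3\lambda^2\Lambda K_t(x).$$

**The supermartingale.** Because $2-a_t\le2$,
$$\frac{\omega_t(\theta)}{\omega_{t+1}(\theta)}=(2-a_t(\theta,x_t))N_t(x_t)\le2-a_t(\theta,x_t)+6\lambda^2\Lambda K_t(x_t).\tag{8}$$
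Define
$$Y_t(\theta)=\mathbb E_xa_t(\theta,x)-1-6\lambda^2\Lambda\,\mathrm{KL}(F_t,F_w).$$
It is bounded and depends only on $x_1,\dots,x_{t-1}$. Given those samples, the left side of (8) has expectation at most $1-Y_t(\theta)\le e^{-Y_t(\theta)}$. Iterating from $\omega_1=1$, we get
$$\mathbb E\Big[\exp\Big(\sum_{t\le n}Y_t(\theta)\Big)\Big/\omega_{n+1}(\theta)\Big]\le1\quad\text{for every }\theta.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_\pi\exp\Big(\sum_{t\le n}Y_t-\log\omega_{n+1}\Big)\le1/\delta.$$
This event involves neither $\rho$ nor $F^\star$. On it, (5) and (6) give, for all $\rho$,
$$\sum_{t\le n}\mathbb E_\rho Y_t\le2\mathrm D_{\rm KL}(\rho\|\pi)+\log(1/\delta).\tag{9}$$

**The defect.** Apply Lemma 1 with $(p,q,w,g)=(F^\star,F_t,F_w,F_\rho)(x)$. Its last term satisfies
$$\log\langle F_\rho(x),r_t(x)\rangle\le\mathbb E_\rho a_t(\theta,x)-1.$$
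Take $\mathbb E_x$ and use Lemma 2(i) and the definition of $Y_t$:
$$\lambda\Big[\mathrm{KL}(F^\star,F_t)-\mathrm{KL}(F^\star,F_w)+\big(1-\tfrac{13}2\lambda\Lambda\big)\mathrm{KL}(F_t,F_w)\Big]\le\mathrm{KL}(F^\star,F_\rho)+\mathbb E_\rho Y_t.$$
Since $\frac{13}2\lambda\Lambda\le\eta$, the left side is at least $\lambda\Delta_\eta(F^\star,F_t)$. Average over $t$, apply (9), and use the convexity of $\Delta_\eta(F^\star,\cdot)$. This proves the first claim.

For $G\in V_s$, the distribution $\rho$ of Definition 2 satisfies $\mathrm{KL}(F^\star,F_\rho)\le\mathrm{KL}(F^\star,G)+1/n$. Taking the infimum over $G$ gives (4). ∎

*Proof of Corollary 1.* Work on the same event. Apply (4) with any $G\in V_s$ as the target, and use $\mathrm{KL}(\hat F_{sw},F_w)\le\Lambda$:
$$\Delta_0(G,\hat F_{sw})\le\eta\Lambda+8\Lambda\tau/\eta=9\Lambda\sqrt\tau.$$
By Pinsker's and Jensen's inequalities,
$$\Delta_0(F^\star,\hat F_{sw})-\Delta_0(G,\hat F_{sw})=\mathbb E_x\big\langle F^\star-G,\log(F_w/\hat F_{sw})\big\rangle\le\Lambda\sqrt{2\,\mathrm{KL}(F^\star,G)}.$$
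Add the two bounds and take the infimum over $G$. ∎

### B.5 Proof of Theorem 4

**Proof sketch.** The teacher is neutral on most inputs and very confident on the rest. In (b), its confident predictions are weakly correlated with the true head. A student with small defect must nearly identify that head, and the sample is too small to allow this.

Identify a distribution on $\{\pm1\}$ with its mean. Then
$$\mathrm D_{\rm KL}(g\|\tanh a)=\phi(g)-ga+\log\cosh a,\qquad \phi(g)=\sum_{j\ge1}\frac{g^{2j}}{2j(2j-1)}\in[g^2/2,\,g^2].$$
Let $\beta=\frac12\log\frac{1-\gamma}\gamma$. Since $\gamma\le1/10$, we have $\max\{1,\Lambda/4\}\le\beta\le\Lambda$.

In both constructions the input has a coordinate $\xi\in\{-1,0,1\}$ that $h_s$ discards. We set $\Pr(\xi\ne0)=p$, and the teacher has mean $\tanh(\beta\xi)$. Suppose $F^\star$ has mean $g$ and $F$ has mean $f=\tanh a$. Expanding the defect and using $\log\cosh\beta\le\beta$ gives
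$$\Delta_\eta(F^\star,F)\ge\mathbb E\big[\log\cosh a-ga+\beta g\xi+(1-\eta)(\phi(f)-\beta f\xi)\big]-\eta p\beta.\tag{10}$$

**Part (a).** Let $x=\xi$ be symmetric, with $p=\varepsilon_0/(4\eta^2)$. Let $h_s$ be constant, let the only head have mean $0$, and set $g=2\eta\xi$. Then $\varepsilon=p\,\phi(2\eta)\le\varepsilon_0$. Every student is constant and $\mathbb E\xi=0$, so (10) yields
$$\Delta_\eta\ge2\eta p\beta-\eta p\beta=\frac{\beta\varepsilon_0}{4\eta}\ge\frac{\Lambda\varepsilon_0}{16\eta}.$$

**Part (b): the instances.** Let $x=(\sigma,\xi)$, with $\sigma$ uniform on $\{\pm1\}^{M/2}$ and $h_s(x)=\sigma$. List the functions $\pm\sigma_i$ as $u_1,\dots,u_M$. Head $j$ has mean $u_j/2$. Put
$$\ell=\frac{\log(M/\delta)}{16},\qquad p=\frac{\ell}{16n\eta^2},\qquad\mu=4\eta p\beta=\frac{\beta\log(M/\delta)}{64\eta n}.$$
The assumptions imply $p\le1$ and $\mu\le1$.

In instance $j$, the target is head $j$, and the data distribution $\mathcal P_j$ has
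$$\Pr(\xi=\pm u_j\mid\sigma)=p(1\pm4\eta)/2.$$
Thus $\mathbb E[\beta\xi\mid\sigma]=\mu u_j$. Under a reference distribution $\mathcal P_0$, both signs have conditional probability $p/2$. Then
$$\mathrm D_{\rm KL}(\mathcal P_j^n\|\mathcal P_0^n)=np\,\phi(4\eta)\le\ell.$$
If $u_{j'}=-u_j$, then since $4\eta\le1/2$,
$$\mathrm D_{\rm KL}(\mathcal P_j^n\|\mathcal P_{j'}^n)=4\eta np\log\tfrac{1+4\eta}{1-4\eta}\le3\ell.$$

**One student succeeds on few instances.** Let $S(F)$ be the set of $j$ for which $F$ has defect below $\mu/8$ in instance $j$. For nonempty $S'\subseteq S(F)$, let $T$ be the average of $u_j$ over $S'$. Averaging (10) over $S'$ gives
$$\frac\mu8>\frac\mu4+\mathbb E\big[\log\cosh a-aT/2+(1-\eta)(\phi(f)-\mu fT)\big]\ge\frac\mu4-\frac34\mathbb ET^2.$$
Here we used $\log\cosh a-aT/2\ge-\phi(T/2)\ge-T^2/4$ and $\phi(f)-\mu fT\ge-\mu^2T^2/2$.

Hence $\mathbb ET^2>\mu/6$. In particular, $S(F)$ contains no opposite pair, since such a pair has $T=0$. Its functions $u_j$ are therefore orthonormal. If $S(F)$ is nonempty, taking $S'=S(F)$ gives $\mathbb ET^2=1/|S(F)|$. In every case,
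$$|S(F)|<\frac6\mu\le\frac{48n}{\log256}\le16n\le\sqrt M.$$

Since $\mu/8\ge\Lambda\log(M/\delta)/(2048\eta n)$, it remains to find $j$ with $\Pr_j(j\notin S(\hat F))>\delta$.

**Case 1: $\delta\ge1/M$.** Here $\ell\le\frac18\log M$. Draw $J$ uniformly and sample from $\mathcal P_J$. Let $q$ be the probability that $J\in S(\hat F)$. If the sample came from $\mathcal P_0$ instead, this probability would be at most $M^{-1/2}$. Data processing, as in Fano's inequality, gives $q\log\sqrt M-\log2\le\ell$. Since $M\ge256$, we get $q\le1/2$. So some instance has failure probability at least $1/2>\delta$.

**Case 2: $\delta<1/M$.** Here $\ell\le\frac18\log(1/\delta)$. The Bretagnolle–Huber inequality states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm D_{\rm KL}(P\|Q)}$ for every event $A$ (Tsybakov, 2009, Chapter 2). Apply it to an opposite pair $j,j'$ with $A=\{j\in S(\hat F)\}$. On $A$ we have $j'\notin S(\hat F)$. So one of the two instances has failure probability at least $\frac14\delta^{3/8}$, which exceeds $\delta$ because $\delta<1/256$. ∎

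### B.6 Proof of Proposition 1

**Item 1.** With the uniform prior, $\mathrm D_{\rm KL}(\rho\|\pi)\le\log M$ for every $\rho$.

**Item 2.** Let $\pi$ be uniform on $V_s$, and let $\rho$ be uniform on $(1-t)G+tV_s$ with $t=1/(n+1)$. Then $\mathrm D_{\rm KL}(\rho\|\pi)=d\log(n+1)$ and $F_\rho\ge(1-t)G\ge e^{-1/n}G$.

For the second claim, let $c$ be the centroid of $V_s$ and $t=\gamma/2$. Take $\pi$ uniform on $V_s+t(V_s-c)=(1+t)V_s-tc$. Its members are models with floor $\gamma/2$. Take $\rho$ uniform on $G+t(V_s-c)$. Then $F_\rho=G$ and $\mathrm D_{\rm KL}(\rho\|\pi)=d\log(1+1/t)$.

**Item 3.** Let $\pi$ be uniform on the parameter set $\mathcal B$, and let $\rho$ be uniform on $(1-t)\Theta+t\mathcal B$ with $t=1/(1+4nAR)$. The relative entropy is $kd\log(1/t)$. On the support of $\rho$, each logit differs from that of $\Theta$ by at most $2tAR$. Each log-probability therefore differs by at most $4tAR\le1/n$.

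**Item 4.** The logistic distribution is a scale mixture of Gaussians (Andrews and Mallows, 1974). Explicitly, let $v=\sum_{j\ge1}2E_j/j^2$ with independent standard exponentials $E_j$, and let $N$ be an independent standard normal. Then $\sqrt vN$ has characteristic function $\prod_j(1+t^2/j^2)^{-1}$. By Euler's product for $\sinh$, this is the characteristic function of the standard logistic law.

Write $h=h_s(x)$ and let $\Phi$ be the normal distribution function. Use heads indexed by $(b,v)$ that give the first class probability
$$\Phi\Big(\langle b,h\rangle\Big/\sqrt{v\big(1-\|h\|^2/(2R^2)\big)}\Big).$$
Under both $\pi$ and $\rho$, let $v$ have the law above. Given $v$, let $b$ be Gaussian with covariance $vI/(2R^2)$, with mean $0$ under $\pi$ and mean $\theta$ under $\rho$. Then $F_\rho$ gives the first class probability
$$\Pr(\langle\theta,h\rangle+\sqrt vN>0)=\mathrm{Sigmoid}(\langle\theta,h\rangle).$$
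Finally, $\mathrm D_{\rm KL}(\rho\|\pi)=R^2\|\theta\|^2\,\mathbb E[1/v]$, and
$$\mathbb E\frac1v=\int_0^\infty\mathbb Ee^{-tv}\,dt\le\int_0^\infty\frac{dt}{(1+2t)(1+t/2)}=\tfrac23\log4<1.\qquad∎$$

### B.7 Proof of Proposition 2

**Part (a).** Take two inputs with probabilities $0.99$ and $0.01$, and representations $1$ and $H>0$. The heads are $\mathrm{Sigmoid}(\theta h_s)$, and $F^\star$ is the head with $\theta=0$. The teacher predicts $\mathrm{Sigmoid}(1)$ on the first input and $1/2$ on the second. Its error is at most $\log\cosh(1/2)\le1/8$.

At $\theta=1$, the reverse KL objective is at most $0.01\log2<0.007$. For $\theta\le1/2$, Pinsker's inequality bounds it below by
$$1.98\big(\mathrm{Sigmoid}(1)-\mathrm{Sigmoid}(1/2)\big)^2>0.02.$$
The objective is continuous and is increasing on $[1,\infty)$. So minimizers exist and lie in $(1/2,1]$. Each has error at least $0.01\log\cosh(H/4)$, which is unbounded in $H$.

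**Part (b).** Put $t=(2\gamma)^{-1/3}\ge2$ and $c=\sqrt{\varepsilon_0/6}<1/3$. Define
$$F_w\propto(1,t^{-1},t^{-3}),\qquad F^\star=(\tfrac13,\tfrac13+c,\tfrac13-c),$$
$$V_s=\big\{(1-2v,v,v):\tfrac1{t^2+2}\le v\le\tfrac13\big\}.$$
The teacher and heads have floor $1/(2t^3)=\gamma$. Comparison with the uniform head gives $\varepsilon\le6c^2=\varepsilon_0$.

The reverse KL objective is strictly convex in $v$, and its derivative vanishes when $v/(1-2v)=t^{-2}$. Thus $F^r\propto(1,t^{-2},t^{-2})$, and
$$\mathrm{KL}(F^\star,F^r)-\mathrm{KL}(F^\star,F_w)=2c\log t-\log\frac{1+t^{-1}+t^{-3}}{1+2t^{-2}}\ge2c\log t-\frac1t.$$
The claim follows from $2c/3\ge\sqrt{\varepsilon_0}/4$. ∎

### B.8 Proof of Proposition 3

The supremum of $\Delta_0(F^\star,F)$ over $F^\star\in V_s$ is the Frank–Wolfe duality gap of the reverse KL objective. Following the coreset argument of Clarkson (2010), we bound it by removing the lightest head.

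Define the affine functional $L(U)=\mathbb E_x\langle U-F,\log(F/F_w)\rangle$. The assumptions make it finite on the convex hull of $V_s$. We have $L(F)=0$ and $\Delta_0(F^\star,F)=-L(F^\star)$. For every $U\in\mathrm{co}^mV_s$,
$$-\zeta\le\mathrm{KL}(U,F_w)-\mathrm{KL}(F,F_w)=L(U)+\mathrm{KL}(U,F)\le L(U)+\kappa\sup_x\|U(x)-F(x)\|_2^2.\tag{11}$$

Write $F=cG+(1-c)F'$, where $G\in V_s$, $F'\in\mathrm{co}^{m-1}V_s$ and $c\le1/m$. Any two probability vectors are at Euclidean distance at most $\sqrt2$.

First take $U=2F-F'=2cG+(1-2c)F'$, which lies in $\mathrm{co}^mV_s$. Here $U-F=c(G-F')$ and $L(U)=-L(F')$. So (11) gives
$$L(F')\le\zeta+2\kappa/m^2.$$

Next take $U=(1-\frac1m)F'+\frac1mF^\star$, which also lies in $\mathrm{co}^mV_s$. The difference $U-F=(1-\frac1m)c(F'-G)+\frac1m(F^\star-F)$ has norm at most $2\sqrt2/m$. So (11) gives
$$-\frac{L(F^\star)}m\le\zeta+\Big(1-\frac1m\Big)L(F')+\frac{8\kappa}{m^2}\le2\zeta+\frac{10\kappa}{m^2}.$$
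Multiplying by $m$ completes the proof. ∎
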